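# The Multiplier Bootstrap at Critical Variance and the Airy Line Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting law of the largest eigenvalues of a multiplier-bootstrapped sample covariance matrix, conditionally on the data, for bounded multipliers and a regular spectral edge. Let $\mathsf v$ be the effective variance of the multipliers. Xie (2026) showed that the conditional law collapses to a point mass when $\mathsf v\le n^{-2/3-\iota}$ and is Gaussian when $\mathsf v\ge n^{-1/3+\iota}$. We close the gap between these regimes. There is a single transition, governed by $\tau_n=\gamma^2n^{1/3}\mathsf v$, where $\gamma$ is the edge scaling constant. The collapse occurs if and only if $\tau_n\to0$, and the Gaussian limit holds if and only if $\tau_n\to\infty$. When $\tau_n\to\tau\in(0,\infty)$, the conditional law has a random limit. It is the law of the $\beta=1$ Airy line ensemble run for time $\tau$ from the observed edge eigenvalues, shifted by an independent Gaussian of variance $\tau$. The data need not be Gaussian, and the population covariance is general.

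## 1 Introduction

The largest eigenvalues of a sample covariance matrix underlie principal component analysis and many tests of covariance structure. Suppose that the dimension is comparable to the sample size and that the population has no spikes. These eigenvalues then follow the Tracy–Widom law, with a centre and a scale that depend on the unknown population spectrum. One would like to use a bootstrap instead of estimating those quantities.

What a practitioner can simulate is the law of the resampled eigenvalues *given the data*. Edge universality theorems average over the data, so they do not describe this law. We therefore ask:

*What is the conditional law of the largest bootstrapped eigenvalues, and how variable must the multipliers be before this law forgets the observed eigenvalues?*

Let $X=(\mathbf x_1,\dots,\mathbf x_n)$ be a $p\times n$ matrix of i.i.d. centred entries with variance $1/n$. The observations are $\mathbf s_j=\Sigma^{1/2}\mathbf x_j$. Given i.i.d. multipliers $\xi_j^2$ independent of $X$, put

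$$
S=\sum_{j=1}^n\mathbf s_j\mathbf s_j^{\top},\qquad Q=\sum_{j=1}^n\xi_j^2\,\mathbf s_j\mathbf s_j^{\top}.
$$

We write $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ for the eigenvalues of $S$ and $\lambda_1\ge\lambda_2\ge\cdots$ for those of $Q$. Both sequences are padded with zeros.

### 1.1 Some existing related results

El Karoui and Purdom [9] showed that the standard bootstrap can fail for extreme eigenvalues in high dimension. The work closest to ours is that of Xie [22], who classified the edge limits of $Q$ according to the tail of $\xi^2$. When the limiting density has a square-root edge, the relevant parameter is a variance $\mathsf v\asymp\operatorname{Var}(\xi^2)$. Theorem 3.8 of [22] gives a conditional Gaussian limit for $\mathsf v\gtrsim n^{-1/3+\iota}$ and a conditional point mass for $\mathsf v=\mathrm O(n^{-2/3-\iota})$. The range between them is left open.

Ding, Hu and Xie [6] turn the Gaussian regime into a confidence interval for the spectral edge. Their theory also requires a variance polynomially larger than $n^{-1/3}$. Their calibration, however, uses multipliers $\chi^2_K/K$ with $K$ between $n^{1/3}/5$ and $5n^{1/3}$, whose variance is of order exactly $n^{-1/3}$.

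More is known when one averages over $X$. Tracy–Widom limits are proved in [15, 16] for $S$, in [8, 23] for deterministic weights, and in [24] around a random edge. A Tracy–Widom variable plus an independent Gaussian already appears in Johansson's work [14] on the deformed GUE.

Our question is also related to noise sensitivity under resampling of entries [3, 20], to decorrelation in the Wigner minor process [2], and to quenched universality in the bulk [5]. The limit we find is built from the edge limit of Dyson Brownian motion, which Sodin [19] constructed for $\beta=1$. Huang and Zhang [12] characterized that process through its Stieltjes transform, and their theorem is an essential input here. See [11] for further work on its universality.

### 1.2 An overview of the results

The table compares Theorem 3.1 below with [22, Theorem 3.8]. Each entry describes the conditional law of $\lambda_1$.

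| Size of $\mathsf v$ | In [22] | In this paper |
|---|---|---|
| $n^{1/3}\mathsf v\to0$ | point mass if $\mathsf v\lesssim n^{-2/3-\iota}$ | point mass throughout |
| $n^{1/3}\mathsf v\asymp1$ | not covered | transition law of the Airy line ensemble, plus an independent Gaussian |
| $n^{1/3}\mathsf v\to\infty$ | Gaussian if $\mathsf v\gtrsim n^{-1/3+\iota}$ | Gaussian throughout, with independent Tracy–Widom fluctuations around the random edge |

The middle row is the main result. It shows that, at the edge, reweighting the observations acts as Dyson Brownian motion, with the variance of the weights playing the role of time. It also shows that the conditions in the other two rows are necessary (Corollary 3.3). All statements hold jointly for any fixed number of eigenvalues, and the multipliers may be discrete. We do not treat the Weibull phase of [22], or the multipliers with Fréchet and Gumbel limits.

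Section 2 gives the assumptions, Section 3 the results, and Section 4 the idea of the proof. Complete proofs are in Sections A–D.

**Conventions.** The upper half-plane is $\mathbb C_+$, and $c,C$ are positive constants. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Convergence in law is denoted by $\Rightarrow$. The standard Gaussian law is $\mathcal N$, with distribution function $\Phi$.

## 2 The model and the assumptions

**Assumption 2.1.** The entries of $X$ are real and i.i.d., with $\mathbb Ex_{ij}=0$, $\mathbb Ex_{ij}^2=1/n$ and $\mathbb E|\sqrt n\,x_{ij}|^k\le C_k$ for every $k$. For a constant $c_0\in(0,1)$, the ratio $p/n$ and the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $\Sigma$ lie in $[c_0,1/c_0]$.

Let $\pi\ne\delta_0$ be a compactly supported probability measure on $[0,\infty)$. For $z\in\mathbb C_+$, the system

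$$
m=\frac1n\sum_{i=1}^p\frac{\sigma_i}{\sigma_iu-z},\qquad u=\int\frac{s}{1+sm}\,\mathrm d\pi(s) \tag{2.1}
$$

has a unique solution $(m_\pi(z),u_\pi(z))$ with $m$ and $-u/z$ in $\mathbb C_+$; see [23, Section 2.2]. In the notation of [22], $m=m_{1n,c}$ and $u=-zm_{2n,c}$. The function $m_\pi$ is the Stieltjes transform of a finite measure. The right endpoint $L(\pi)$ of its support is the spectral edge for weights distributed as $\pi$. Values at $L(\pi)$ are limits from the right.

We call $\pi$ *$c$-regular* if it has mean at least $c$, is supported in $[0,l]$ for some $l\le1/c$, and satisfies

$$
1+l\,m_\pi(L(\pi))\ge c,\qquad L(\pi)-\sigma_1u_\pi(L(\pi))\ge c. \tag{2.2}
$$

*Regular* means $c$-regular for some $c$ independent of $n$.

**Assumption 2.2.** The law $F$ of $\xi^2$, which may depend on $n$, is non-degenerate and $c_0$-regular.

The three edges of interest are

$$
L_+=L(F),\qquad \widehat L_+=L\Big(\frac1n\sum_j\delta_{\xi_j^2}\Big),\qquad E_+=L(\delta_1),
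$$

where we set $L(\delta_0)=0$. Put $m_*=m_F(L_+)$ and

$$
h(s)=\frac{s}{1+sm_*},\quad \mu_k=\mathbb E\,h(\xi^2)^k,\quad
\varsigma_k=\frac1n\sum_i\frac{\sigma_i^k}{(L_+-\sigma_i\mu_1)^2},\quad
\varrho=\frac1n\sum_i\frac{\sigma_i^3}{(L_+-\sigma_i\mu_1)^3}. \tag{2.3}
$$

Finally, define

$$
\theta=\frac{\varsigma_2}{\varsigma_1},\qquad
\gamma=\frac1{\theta\,(\mu_3+\mu_2^3\varrho)^{1/3}},\qquad
\mathsf v=\theta^2\operatorname{Var}h(\xi^2),\qquad
\tau_n=\gamma^2n^{1/3}\mathsf v. \tag{2.4}
$$

Here $\mathsf v$ is the variance used in [22]. We check in Section A.2 that $\theta,\gamma\asymp1$. Since $1\le h'\le c_0^{-2}$ on $[0,l]$, it follows that $\tau_n\asymp n^{1/3}\operatorname{Var}(\xi^2)$.

Let $\gamma_0$ be the value of $\gamma$ for $F=\delta_1$. This is the usual Tracy–Widom scale of $S$: with $b=u_{\delta_1}(E_+)/E_+$, one has $\gamma_0^{-3}=b^{-3}+n^{-1}\sum_i\sigma_i^3(1-b\sigma_i)^{-3}$.

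**Remark 2.3.** Condition (2.2) describes the square-root phase, which is the setting of parts (2) and (3) of [22, Theorem 3.8]. The second inequality is Assumption 3.5 there. The first corresponds to the bound in Lemma A.6(b) there. We assume it uniformly in $n$, because $F$ must vary with $n$ when $\mathsf v\to0$.

**Remark 2.4.** Suppose that $\delta_1$ is regular, which is the usual condition that $\Sigma$ has no spikes. Then $F$ is regular whenever $\mathbb E\xi^2\to1$, $\operatorname{Var}(\xi^2)\to0$ and $l\to1$. This covers random deletion of a vanishing fraction of the observations. If moreover $|\xi^2-1|=\mathrm o(1)$ uniformly, then

$$
\tau_n=(1+\mathrm o(1))\,\gamma_0^2E_+^2\,n^{1/3}\operatorname{Var}(\xi^2).
$$

The multipliers $\chi_K^2/K$ with $K\asymp n^{1/3}$ are covered too. With probability $1-\mathrm o(1)$ all $n$ of them are within $n^{-1/7}$ of $1$, so one may take for $F$ their law conditioned on that interval.

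## 3 Multiplier bootstrap meets the Airy line ensemble

Let $\mathcal A(t)=(\mathcal A_i(t))_{i\ge1}$, $t\in\mathbb R$, be the Airy line ensemble with $\beta=1$, normalized as in [12, Definition 1.1]. It is the limit of $(n^{1/6}\ell_i(tn^{-1/3})-2n^{2/3})_{i\ge1}$ for the stationary Dyson Brownian motion

$$
\mathrm d\ell_i=\sqrt2\,\mathrm dW_i+\sum_{j\ne i}\frac{\mathrm dt}{\ell_i-\ell_j}-\frac{\ell_i}{2}\,\mathrm dt,\qquad 1\le i\le n.
$$

It is stationary, continuous and invariant under time reversal. We regard $\mathcal A(t)$ as an element of the space of non-increasing real sequences, with the product topology. Let $\nu$ be the law of $\mathcal A(0)$. This is the GOE edge law, and its first marginal is the Tracy–Widom law $\mathrm{TW}$. Let $P_t(\mathcal A(0),\cdot)$ be the conditional law of $\mathcal A(t)$ given $\mathcal A(0)$.

### 3.1 The conditional phase transition

The observed edge, the bootstrapped edge and the normalized edge shift are

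$$
\widehat{\mathcal E}_n=\big(\gamma_0n^{2/3}(\widehat\lambda_i-E_+)\big)_{i\ge1},\qquad
\mathcal E_n=\big(\gamma n^{2/3}(\lambda_i-\widehat L_+)\big)_{i\ge1},\qquad
\mathcal G_n=\sqrt{n/\mathsf v}\,(\widehat L_+-L_+).
$$

The statistic studied in [22] is recovered from

$$
\gamma n^{2/3}(\lambda_i-L_+)=\mathcal E_{n,i}+\sqrt{\tau_n}\,\mathcal G_n. \tag{3.1}
$$

Let $\mathcal K_n$ be the conditional law of $(\mathcal E_n,\mathcal G_n)$ given $X$. It is a random probability measure, and we give probability measures the weak topology.

**Theorem 3.1 (Conditional bootstrap).** *Suppose that Assumptions 2.1 and 2.2 hold.*

1. *If $\tau_n\to0$, then $n^{2/3}(\widehat L_+-L_+)\to0$ in probability, and for each fixed $i$,*
$$
\gamma n^{2/3}(\lambda_i-L_+)-\gamma_0n^{2/3}(\widehat\lambda_i-E_+)\to0\quad\text{in probability}.
$$

2. *If $\tau_n\to\tau\in(0,\infty)$, then*
$$
\big(\widehat{\mathcal E}_n,\ \mathcal K_n\big)\ \Rightarrow\ \big(\mathcal A(0),\ P_\tau(\mathcal A(0),\cdot)\otimes\mathcal N\big).
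$$

3. *If $\tau_n\to\infty$, at any rate, then $\mathcal K_n\to\nu\otimes\mathcal N$ in probability.*

**Remark 3.2.** Every sequence $\tau_n$ has a subsequence in one of the three cases, so the theorem lists all possible limits. Since $\mathrm{TW}$ is continuous, part (1) gives the point-mass statement of [22, Theorem 3.8(3)] for all $\mathsf v=\mathrm o(n^{-1/3})$.

In the critical window, part (2) and (3.1) give, for each $x$,

$$
\mathbb P\big(\gamma n^{2/3}(\lambda_1-L_+)\le x\mid X\big)\ \Rightarrow\
\mathbb E\Big[\Phi\Big(\frac{x-\mathcal A_1(\tau)}{\sqrt\tau}\Big)\,\Big|\,\mathcal A(0)\Big].
$$

By Lemma D.2, the right side is a non-constant random variable. It depends on the data only through the limiting edge eigenvalues, and on the model only through $\tau$.

Averaging over $X$ gives $\gamma n^{2/3}(\lambda_1-L_+)\Rightarrow\mathcal A_1(0)+\sqrt\tau\,\mathcal G$ whenever $\tau_n\to\tau<\infty$, with $\mathcal G\sim\mathcal N$ independent of $\mathcal A$. Together with part (3), this also closes the gap in the unconditional Theorem 3.6(3) of [22].

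### 3.2 Sharpness of the thresholds

**Corollary 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. The following are equivalent. Here conditional laws are taken given $X$ and converge weakly in probability.*

- *(a) $n^{1/3}\operatorname{Var}(\xi^2)\to\infty$.*
- *(b) The conditional law of $\sqrt{n/\mathsf v}\,(\lambda_1-L_+)$ converges to $\mathcal N$.*
- *(c) The conditional law of $\gamma n^{2/3}(\lambda_1-\widehat L_+)$ converges to $\mathrm{TW}$.*
- *(d) The conditional law of $(\lambda_1-\lambda_2)/(\lambda_2-\lambda_3)$ converges to the law of the same ratio under $\nu$.*

*Moreover, there are statistics $c_n(X)$ with $n^{2/3}(\lambda_1-c_n(X))\to0$ in probability if and only if $n^{1/3}\operatorname{Var}(\xi^2)\to0$.*

The ratio in (d) is Onatski's statistic [18], and it involves no unknown constants. When $\delta_1$ is regular, (a) is thus the exact condition for the multiplier bootstrap to be consistent for it.

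## 4 Strategy of the proof

The proof of the collapse in [22] expands $\lambda_1$ around $\widehat\lambda_1$. In the critical window the eigenvalues move by as much as their spacing, so we follow their motion instead.

We start from a scalar multiple of $S$ and reveal the multipliers one at a time, in random order. The scalar is chosen so that each transformed weight $h(\cdot)$ performs a martingale. The filtration contains all of $X$ from the start, and this is what gives conditional conclusions. Each step takes time $\tau_n/n$.

One step is a rank-one update, so its effect on the rescaled Stieltjes transform $Y$ is explicit. The conditional mean and variance of this effect are averages over the unrevealed columns. A law of large numbers (Lemma B.2) expresses them through $Y$ alone. The result is the stochastic equation of Huang and Zhang [12].

To pass to the limit, we need bounds on $Y$ without the small power of $n$ lost in local laws. We obtain them in Proposition B.4 by a recursive moment estimate in the manner of Lee and Schnelli [17]. Bourgade, Mody and Pain [4] used such an estimate to remove the same loss for $\beta$-ensembles.

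Finally, the theorem of [12] concerns solutions on the whole time axis. We attach an artificial past to our process and tilt its law by functions of the data. The tilting is the standard device that derives the Markov property from uniqueness in a martingale problem [10, Section 4.4].

# Supplement: proofs

## A Preliminary results

### A.1 Results taken from the literature

We write $A\prec a$, or $A=\mathrm O_\prec(a)$, if $\|A\|_q\le n^\iota a$ for all fixed $q,\iota>0$ and all large $n$. The variables below have all their $L^q$ norms bounded by a fixed power of $n$. For such variables this is the usual stochastic domination.

**Lemma A.1.** *Suppose that Assumption 2.1 holds.*

*(i) Let $d_1,\dots,d_n$ be deterministic weights whose empirical law $\pi$ is regular. Put $L=L(\pi)$ and $Q_d=\sum_jd_j\mathbf s_j\mathbf s_j^\top$. Then $\lambda_1(Q_d)-L\prec n^{-2/3}$. Uniformly for $|z-L|\le c$, $\operatorname{Im}z\ge n^{-3/4}$ and deterministic unit vectors $\mathbf v$, we have $|m_\pi(z)-m_\pi(L)|\le C|z-L|^{1/2}$ and*

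$$
\mathbf v^\top\big[(Q_d-z)^{-1}-(u_\pi(z)\Sigma-z)^{-1}\big]\mathbf v\prec
\frac1{\sqrt n}+\sqrt{\frac{|z-L|^{1/2}}{n\operatorname{Im}z}}+\frac1{n\operatorname{Im}z}.
$$

*(ii) If $\delta_1$ is regular, then $\widehat{\mathcal E}_n\Rightarrow\nu$.*

Part (i) is [23, Lemma 2.6, Theorems 3.6 and 3.8]; see also [7, Section S.3]. The third-moment condition of [23] is not needed when the weight matrix is diagonal, as noted there, and it is removed in general in [21]. Part (ii) is the edge universality of [15, 16].

Let $\mathcal O$ be the space of holomorphic functions on $\mathbb C_+$, with locally uniform convergence. Its elements are extended by $Y(\bar w)=\overline{Y(w)}$, and primes denote derivatives in $w$. Following [12], call $Y$ *particle-generated* if

$$
Y(w)=b_0+b_1w+\sum_{x}\Big(\frac1{x-w}-\frac{x}{1+x^2}\Big), \tag{A.1}
$$

where $b_0\in\mathbb R$, $b_1\ge0$, and the poles $x$ form a real multiset with $\sum_x(1+x^2)^{-1}<\infty$. Such functions form a closed subset of $\mathcal O$, and convergence in $\mathcal O$ implies vague convergence of the pole measures. When the poles are bounded above, $\mathcal P(Y)$ lists them in non-increasing order.

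A particle-generated $Y$ is *$C_*$-Airy-like* if its poles are at most $C_*$ and

$$
|Y(w)-\sqrt w|\le C_*\frac{(\operatorname{Im}\sqrt w)^{1/2}}{\operatorname{Im}w}
\qquad\text{whenever }\operatorname{Im}w\ge C_*\sqrt{(\operatorname{Re}w\vee0)+1}. \tag{A.2}
$$

This is [12, Definition 1.7] with $\mathfrak d=1/2$. An Airy-like function has infinitely many poles. It is determined by them, because $Y(\mathrm i\eta)-\sqrt{\mathrm i\eta}\to0$ as $\eta\to\infty$ fixes $b_0$ and $b_1$.

Put

$$
\mathbf b(Y;w)=\tfrac12Y''(w)+Y(w)Y'(w)-\tfrac12,\qquad
\mathbf a(Y;w_1,w_2)=2\,\partial_{w_1}\partial_{w_2}\frac{Y(w_1)-Y(w_2)}{w_1-w_2}.
$$

A *solution* on a time interval is a continuous process $Y_t$ of particle-generated functions with two properties. First, all moments of $Y_t(w)$ are locally bounded in $(t,w)$. Second, for $w,w_1,w_2\notin\mathbb R$,

$$
\mathrm dY_t(w)=\mathbf b(Y_t;w)\,\mathrm dt+\mathrm dM_t(w),\qquad
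\mathrm d\langle M(w_1),M(w_2)\rangle_t=\mathbf a(Y_t;w_1,w_2)\,\mathrm dt, \tag{A.3}
$$

where $M$ has martingale increments.

**Theorem A.2** (Huang and Zhang [12, Theorem 1.15], case $\beta=1$). *Let $Y$ be a solution on $\mathbb R$. Suppose that, along a sequence of times tending to $-\infty$, it is Airy-like with a tight family of constants. Then $(\mathcal P(Y_t))_{t\in\mathbb R}$ has the law of $\mathcal A$.*

### A.2 The edge equations

For $m<0$ and $u>0$, let $\mathcal Z(m,u)$ be the unique $z>\sigma_1u$ that solves the first equation of (2.1). For $\pi$ supported in $[0,l]$ and $m\in(-1/l,0)$, set

$$
f_\pi(m)=\mathcal Z\Big(m,\int\frac{s}{1+sm}\,\mathrm d\pi(s)\Big).
$$

Evaluate the quantities (2.3) at $(\pi,m,f_\pi(m))$ in place of $(F,m_*,L_+)$. Implicit differentiation gives

$$
f_\pi'=\frac{1-\mu_2\varsigma_2}{\varsigma_1},\qquad\text{and}\qquad
f_\pi''=\frac{2(\mu_3\varsigma_2+\mu_2^2\varrho)}{\varsigma_1}>0\quad\text{wherever }f_\pi'=0. \tag{A.4}
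$$

**Lemma A.3.** *If $\widehat m$ is a critical point of $f_\pi$, then $L(\pi)=f_\pi(\widehat m)$ and $m_\pi(L(\pi))=\widehat m$. Conversely, if $\pi$ is regular, then $m_\pi(L(\pi))$ is a critical point.*

*Proof.* By (A.4), every critical point is a strict local minimum. So there is at most one, and $f_\pi'>0$ on $(\widehat m,0)$. Also $f_\pi(m)\to\infty$ as $m\uparrow0$. The inverse of $f_\pi$ is therefore real analytic on $(f_\pi(\widehat m),\infty)$, and its derivative blows up at the left endpoint. It agrees with $m_\pi$ for large real $z$. Thus $m_\pi$ continues analytically, with real values, to this half-line and no further.

Now let $\pi$ be regular. On $(L(\pi),\infty)$ the function $m_\pi$ increases and $u_\pi$ decreases, so (2.2) gives $f_\pi(m_\pi(z))=z$ there. If $f_\pi'$ did not vanish at $m_\pi(L(\pi))$, then $m_\pi$ would continue with real values across $L(\pi)$. This is impossible. ∎

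Assumption 2.2 gives $s\le h(s)\le c_0^{-2}$ on $[0,l]$, so $\mu_k\asymp1$. The first equation of (2.1) can be written $m_*=\mu_1\varsigma_2-L_+\varsigma_1$. Together with Lemma A.3, this yields

$$
\mu_2\varsigma_2=1,\qquad \theta(\mu_1-m_*\mu_2)=L_+. \tag{A.5}
$$

In particular $\varsigma_2\asymp1$. Hence $L_+$, $-m_*$, $\varsigma_1$, $\varrho$, $\theta$ and $\gamma$ are all of order one. Define

$$
N=\gamma n^{2/3},\qquad \varepsilon=\frac{\theta N}{n}\asymp n^{-1/3},\qquad \varkappa=\mu_3\varsigma_2+\mu_2^2\varrho.
$$

Then (2.4) and (A.5) give

$$
\varkappa=\frac{\varsigma_1}{N\varepsilon^2}=\frac{\varsigma_2}{n\varepsilon^3},\qquad \tau_n=n\varepsilon^2\operatorname{Var}h(\xi^2). \tag{A.6}
$$

We can now justify Remark 2.4. Under its hypotheses, $f_F-f_{\delta_1}\to0$ uniformly on a complex disc of fixed radius about $m_{\delta_1}(E_+)$. So $f_F$ has a real critical point at distance $\mathrm o(1)$ from the centre, and Lemma A.3 shows that $F$ is regular. The formula for $\tau_n$ follows from $h'=h-m_*h^2$ and (A.5), which give $\theta h'(1)=E_++\mathrm o(1)$.

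### A.3 Good configurations of weights

We parametrize weights by their images under $h$. For $\mathbf h=(h_j)\in[0,c_0^{-2}+1]^n$, put

$$
d_j=\frac{h_j}{1-m_*h_j},\qquad Q(\mathbf h)=\sum_jd_j\mathbf s_j\mathbf s_j^\top.
$$

Since $m_*<0$, we have $0\le d_j\le C$ and $1+d_jm_*=(1-m_*h_j)^{-1}\ge c$. We write $[b]_J=|J|^{-1}\sum_{j\in J}b_j$, and omit $J$ when it is $\{1,\dots,n\}$.

**Definition A.4.** Fix $T>0$ and put $a=[h]-\mu_1$. A pair $(\mathbf h,t)$ is *good* if $|t|\le T$ and

$$
|a|\le n^{-2/5},\qquad \Big|[h^2]-\mu_2-\frac{t}{n\varepsilon^2}\Big|\le n^{-2/5},\qquad \big|[h^3]-\mu_3\big|\le n^{-1/4}.
$$

For any pair, its *centre* is $z_0=L_++\theta a-t^2/(4N)$.

**Lemma A.5.** *For large $n$ and any good pair, the empirical law $\pi$ of $(d_j)$ is regular. Moreover,*

$$
L(\pi)=z_0+\mathrm O(n^{-2/3-1/15}),\qquad m_\pi(L(\pi))=m_*+\mathrm O(\varepsilon),
$$

*and the constant $\gamma$ of (2.4), computed for $\pi$ instead of $F$, equals $(1+\mathrm o(1))\gamma$.*

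*Proof.* We have $d_j/(1+d_jm)=h_j/(1+h_j(m-m_*))$. By the implicit function theorem, $\mathcal Z$ is holomorphic and bounded on a polydisc of fixed size about $(m_*,\mu_1)$. At that point $\partial_m\mathcal Z=1/\varsigma_1$ and $\partial_u\mathcal Z=\theta$. So $f_\pi$ is holomorphic and bounded on a fixed disc about $m_*$. By (A.4)–(A.6),

$$
\begin{aligned}
f_\pi(m_*)&=L_++\theta a+\mathrm O(a^2),\\
f_\pi'(m_*)&=-\theta([h^2]-\mu_2)+\mathrm O(|a|)=-\frac{t}{N\varepsilon}+\mathrm O(n^{-2/5}),\\
f_\pi''(m_*)&=\frac{2}{N\varepsilon^2}+\mathrm O(n^{-1/4}).
\end{aligned}
$$

Hence $f_\pi$ has a critical point $m_*+\varepsilon t/2+\mathrm O(n^{-2/5})$, with critical value $z_0+\mathrm O(n^{-11/15})$. The claims follow from Lemma A.3 and the continuity of the expressions in (2.2)–(2.4). ∎

## B Edge estimates for fixed weights

In this section $(\mathbf h,t)$ is a deterministic good pair. Fix $\eta_0\in(0,1/2]$ and a sequence $r_n\to\infty$ with $r_n=n^{\mathrm o(1)}$. Spectral parameters range over

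$$
\mathbf D=\{w:\ |w|\le r_n,\ |\operatorname{Im}w|\ge\eta_0\}.
$$

All estimates are uniform in the pair, in indices and in spectral parameters.

We write $A\approx A'$ if, for each $q$, there is $c_q>0$ such that $\|A-A'\|_q\le n^{-c_q}$ for large $n$. By Hölder's inequality, such a relation can be multiplied by a factor $\mathrm O_\prec(1)$. Also, $A\prec1$ and $\|A\|_2\le n^{-c}$ together imply $A\approx0$. Since $\eta_0$ and $r_n$ are arbitrary, Cauchy's formula allows us to differentiate the relations $\prec$ and $\approx$ between holomorphic functions.

### B.1 Notation and a priori bounds

Put

$$
z=z_0+\frac wN,\qquad G=(Q(\mathbf h)-z)^{-1},\qquad R=R(w)=\frac GN,\qquad \Pi=(\mu_1\Sigma-L_+)^{-1}.
$$

Let $\mathbf y_j=\sqrt{n/\theta}\,\mathbf s_j$, which has covariance $\Lambda=\Sigma/\theta$. The letter $H$ denotes a deterministic real function of $\Sigma$ with $\|H\|=\mathrm O(1)$. Define

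$$
g(H)=\frac1N\operatorname{tr}H(G-\Pi),\qquad g=g(\Lambda),\qquad Y(w)=Y(w;\mathbf h,t)=g(I)-\frac t2. \tag{B.1}
$$

The function $Y$ is particle-generated, with poles $N(\lambda_i(Q(\mathbf h))-z_0)$. We have $\|R\|\le|\operatorname{Im}w|^{-1}$ and $\|R\|_F^2=\operatorname{Im}Y/\operatorname{Im}w$.

A superscript $(j)$ means that $d_j$ is set to zero while $z$ is unchanged. Let $\mathbb E_j$ denote expectation over $\mathbf x_j$. For a product $A$ of matrices $R(\cdot)$ and $H$, put

$$
Z_j(A)=\mathbf y_j^\top A^{(j)}\mathbf y_j-\operatorname{tr}\Lambda A^{(j)},\qquad Z_j=Z_j(w)=Z_j(R(w)).
$$

By [1, Lemma B.26],

$$
\mathbb E_j|Z_j(A)|^q\le C_q\|A^{(j)}\|_F^q. \tag{B.2}
$$

Since $m_*=n^{-1}\operatorname{tr}\Sigma\Pi$, we have

$$
\zeta_j:=\varepsilon^{-1}\big(\mathbf s_j^\top G^{(j)}\mathbf s_j-m_*\big)=g^{(j)}+Z_j,\qquad
1+d_j\mathbf s_j^\top G^{(j)}\mathbf s_j=(1+d_jm_*)(1+\varepsilon h_j\zeta_j). \tag{B.3}
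$$

With $\alpha_j=h_j/(1+\varepsilon h_j\zeta_j)$, the Sherman–Morrison formula reads

$$
R\mathbf y_j=\frac{R^{(j)}\mathbf y_j}{(1+d_jm_*)(1+\varepsilon h_j\zeta_j)},\qquad
R^{(j)}-R=\varepsilon\alpha_jR^{(j)}\mathbf y_j\mathbf y_j^\top R^{(j)}. \tag{B.4}
$$

The reciprocal of the denominator here equals $1-d_j\mathbf s_j^\top G\mathbf s_j$. It therefore has polynomially bounded moments.

**Lemma B.1.** *For deterministic unit vectors $\mathbf v$ and $i\ne j$,*

$$
\mathbf v^\top(G-\Pi)\mathbf v\prec\varepsilon,\qquad
|g(H)|+\|R\|_F+|\zeta_j|\prec1,\qquad
\|R-R^{(j)}\|_{\rm tr}+\|R^{(j)}-R^{(ij)}\|_{\rm tr}\prec\varepsilon.
$$

*Proof.* By Lemmas A.1 and A.5, both $u_\pi(z)-\mu_1$ and $z-L_+$ are $\mathrm O(n^{-1/3+\mathrm o(1)})$. The first bound then follows from Lemma A.1. Summing it over an eigenbasis of $\Sigma$ gives $g(H)\prec1$, and hence $\|R\|_F\prec1$.

Removing one or two columns changes $R$ by a matrix of rank at most two and norm at most $2/\eta_0$. So the bounds on $g(H)$ and $\|R\|_F$ also hold for these minors. Now (B.2) gives $\zeta_j\prec1$, $\alpha_j\prec1$ and $\|R^{(j)}\mathbf y_j\|\prec1$, and the same holds after removing another column. The last claim follows from (B.4). ∎

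### B.2 Averaging over columns

**Lemma B.2.** *Let $J$ be a deterministic set with $|J|\ge n^{1/4}$, and let $b_j$ be deterministic and bounded. For $A=R(w)H$ or $A=R(w_1)HR(w_2)$,*

$$
[bZ(A)]_J\approx0. \tag{B.5}
$$

*Moreover,*

$$
[Z(w_1)Z(w_2)]_J\approx2\operatorname{tr}R(w_1)R(w_2)=2\,\frac{Y(w_1)-Y(w_2)}{w_1-w_2}. \tag{B.6}
$$

*Proof.* Let $V_j$ be either $Z_j(A)$ or $(1-\mathbb E_j)Z_j(w_1)Z_j(w_2)$. By (B.2) and Lemma B.1, $V_j\prec1$ and $V_j-V_j^{(i)}\prec\varepsilon$ for $i\ne j$. Since $\mathbb E_iV_i=0$ and $V_j^{(i)}$ does not depend on $\mathbf x_i$,

$$
\mathbb EV_i\overline{V_j}=\mathbb EV_i\overline{(V_j-V_j^{(i)})}\prec\varepsilon.
$$

Thus $\mathbb E|[bV]_J|^2\prec\varepsilon+|J|^{-1}$, so $[bV]_J\approx0$. This proves (B.5).

For (B.6), write $R_k=R(w_k)$ and let $\kappa_4$ be the fourth cumulant of $\sqrt n\,x_{11}$. The covariance formula for quadratic forms and Lemma B.1 give

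$$
\mathbb E_jZ_j(w_1)Z_j(w_2)\approx2\operatorname{tr}\Lambda R_1\Lambda R_2+\kappa_4\sum_{i=1}^p(\Lambda^{1/2}R_1\Lambda^{1/2})_{ii}(\Lambda^{1/2}R_2\Lambda^{1/2})_{ii}.
$$

Each diagonal entry is $\mathrm O_\prec(1/N)$, so the sum is $\mathrm O_\prec(n^{-1/3})$.

It remains to remove the two factors $\Lambda$. Take $A=R_1HR_2$ and compute $\operatorname{tr}Q(\mathbf h)A$ in two ways. First, $Q(\mathbf h)R_1=(z_0+w_1/N)R_1+N^{-1}I$, and $N^{-1}\operatorname{tr}HR_2\prec\sqrt p/N$. Hence

$$
\operatorname{tr}Q(\mathbf h)A\approx L_+\operatorname{tr}A.
$$

Second, $d_j(1+d_jm_*)^{-2}=h_j-m_*h_j^2$. So (B.4), (B.5) and (A.5) give

$$
\operatorname{tr}Q(\mathbf h)A=\frac\theta n\sum_jd_j\mathbf y_j^\top A\mathbf y_j
\approx\frac\theta n\sum_j(h_j-m_*h_j^2)\,\mathbf y_j^\top A^{(j)}\mathbf y_j\approx L_+\operatorname{tr}\Lambda A.
$$

Therefore $\operatorname{tr}\Lambda R_1HR_2\approx\operatorname{tr}R_1HR_2$. Apply this with $H=\Lambda$ and then with $H=I$. As $R_1$ and $R_2$ commute, we obtain $\operatorname{tr}\Lambda R_1\Lambda R_2\approx\operatorname{tr}\Lambda R_1R_2\approx\operatorname{tr}R_1R_2$. ∎

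### B.3 The quadratic equation at the edge

Put $H_j=\varsigma_2h_j^2I-h_j\Sigma\Pi$ and

$$
U_j=h_j\,\mathbf y_j^\top R^{(j)}H_j\Lambda R^{(j)}\mathbf y_j-h_jZ_j\,Z_j(RH_j).
$$

**Lemma B.3.** *We have $g\approx Y+t/2$, and*

$$
\varkappa\,(Y^2-w)\approx\frac1n\sum_j\Big(\varepsilon^{-1}Z_j(RH_j)+U_j\Big). \tag{B.7}
$$

*Proof.* Write $\langle A\rangle=n^{-1}\operatorname{tr}A$, so that $\langle H(G-\Pi)\rangle=\varepsilon g(H)/\theta$. By (B.4),

$$
e_j(H):=\mathbf y_j^\top R^{(j)}H\mathbf y_j-\operatorname{tr}\Lambda RH
=Z_j(RH)+\varepsilon\alpha_j\,\mathbf y_j^\top R^{(j)}H\Lambda R^{(j)}\mathbf y_j. \tag{B.8}
$$

Note that $\zeta_j=g+e_j(I)$.

Start from $\operatorname{tr}(Q(\mathbf h)-z)GH\Pi=\operatorname{tr}H\Pi$, and expand $Q(\mathbf h)$ into rank-one terms using (B.4). This gives the exact identity

$$
\frac\varepsilon\theta\,g(H)+([\alpha]-\mu_1)\langle H\Sigma\Pi G\rangle-(z-L_+)\langle H\Pi G\rangle+\varepsilon[\alpha\,e(H\Pi)]=0. \tag{B.9}
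$$

The two scalar factors are

$$
[\alpha]-\mu_1=a-\varepsilon[h^2]g-\varepsilon[h^2e(I)]+\varepsilon^2[h^3\zeta^2]+\mathrm O_\prec(\varepsilon^3),\qquad
z-L_+=\theta a+\frac{w-t^2/4}{N}. \tag{B.10}
$$

*First order.* Divide (B.9) by $\varepsilon$. Since $a/\varepsilon=\mathrm O(n^{-1/15})$, (B.5) gives

$$
g(H)\approx\theta\mu_2\langle H\Sigma\Pi^2\rangle\,g.
$$

For $H=I$ the coefficient is $\theta\mu_2\varsigma_1=1$, which proves the first claim. For $H=\Sigma^2\Pi$ we obtain

$$
\varepsilon^{-1}\big(\langle\Sigma^2\Pi G\rangle-\varsigma_2\big)\approx-\mu_2\varrho\,g. \tag{B.11}
$$

*Second order.* Take $H=\Sigma$ in (B.9), insert (B.10), and divide by $\varepsilon^2$. The terms proportional to $a$ contribute

$$
a\varepsilon^{-2}\big(\langle\Sigma^2\Pi G\rangle-\theta\langle\Sigma\Pi G\rangle\big)\approx0,
$$

because $\varsigma_2=\theta\varsigma_1$ makes the bracket $\mathrm O_\prec(\varepsilon)$. By (B.5), we have $[h^2e(I)]\approx0$, $[h^3\zeta^2]\approx\mu_3g^2+[h^3Z^2]$, and

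$$
\varepsilon^{-1}[(\alpha-h)e(\Sigma\Pi)]\approx-[h^2Z\,Z(R\Sigma\Pi)].
$$

Together with (B.11), these relations turn (B.9) into

$$
\frac{1-[h^2]\varsigma_2}{\varepsilon}\,g+\varkappa g^2-\frac{\varsigma_1}{N\varepsilon^2}\Big(w-\frac{t^2}4\Big)
\approx\frac1n\sum_j\Big(\varepsilon^{-1}e_j(H_j)-h_jZ_j\,Z_j(RH_j)\Big).
$$

By Definition A.4 and (A.5)–(A.6), the coefficient of $g$ is $-\varkappa t+\mathrm O(n^{-1/15})$. The left side is therefore $\approx\varkappa((g-t/2)^2-w)\approx\varkappa(Y^2-w)$. Inserting (B.8) on the right gives (B.7). ∎

### B.4 Moment bounds with no loss in $n$

**Proposition B.4.** *Let $w\in\mathbf D$, $\eta=\operatorname{Im}w>0$ and $q\ge2$. For large $n$,*

$$
\|Y(w)\|_q\le C_q\big(|w|^{1/2}+\eta^{-1}\big), \tag{B.12}
$$

$$
\|Y(w)-\sqrt w\|_q\le C_q/\eta\qquad\text{if }\eta\ge\max(1/2,\operatorname{Re}w). \tag{B.13}
$$

*For $K\ge1$, the largest pole satisfies*

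$$
\mathbb P(\mathcal P_1(Y)>K)\le C/K+\mathrm o(1). \tag{B.14}
$$

*The constants $C$ and $C_q$ do not depend on $T$, $\eta_0$ or $r_n$.*

*Proof.* We may take $q$ even. Put

$$
\Theta=Y^2-w,\qquad \Psi=\Theta^{q/2-1}\overline\Theta^{\,q/2},\qquad \Gamma=\eta^{-1}\big(\|Y\|_q\|\operatorname{Im}Y\|_q\big)^{1/2}.
$$

Multiply (B.7) by $\Psi$ and take expectations. The left side becomes $\varkappa\|\Theta\|_q^q$. By (B.2) and Lemma B.1,

$$
\|U_j\|_q\le C_q\big\|\,\|R^{(j)}\|_F^2\,\big\|_q\le C_q\Gamma+n^{-c}.
$$

For the other term, regard $\Psi$ as a polynomial in $Y$ and $\overline Y$. Its two partial derivatives are bounded by $C_q|Y||\Theta|^{q-2}$. Put $V_j=\mathbf y_j^\top(R^{(j)})^2\mathbf y_j$. By (B.4), $Y-Y^{(j)}=-\varepsilon h_jV_j+\mathrm O_\prec(\varepsilon^2)$. Hence

$$
\Psi=\Psi^{(j)}-\varepsilon h_j\big((\partial_Y\Psi)^{(j)}V_j+(\partial_{\overline Y}\Psi)^{(j)}\overline{V_j}\big)+\mathrm O_\prec(\varepsilon^2).
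$$

The first term contributes nothing to $\mathbb EZ_j(RH_j)\Psi$. By (B.2), the $\mathbb E_j$-covariance of $Z_j(RH_j)$ with $V_j$ or $\overline{V_j}$ has modulus at most

$$
C\|R^{(j)}\|_F\|(R^{(j)})^2\|_F\le C\eta^{-2}\operatorname{Im}Y^{(j)}.
$$

Removing the superscripts costs $\mathrm O_\prec(\varepsilon)$. Hölder's inequality then gives

$$
\varepsilon^{-1}\big|\mathbb EZ_j(RH_j)\Psi\big|\le C_q\Gamma^2\|\Theta\|_q^{q-2}+n^{-c}.
$$

Altogether, $\|\Theta\|_q^q\le C_q(\Gamma\|\Theta\|_q^{q-1}+\Gamma^2\|\Theta\|_q^{q-2})+n^{-c}$. Therefore

$$
\|\Theta\|_q\le C_q\Gamma+n^{-c_q}. \tag{B.15}
$$

Since $r_n=n^{\mathrm o(1)}$, the last term can be absorbed in each of the following steps.

We have $\|Y\|_q^2\le|w|+\|\Theta\|_q$ and $\Gamma\le\|Y\|_q/\eta$. This proves (B.12). For $\eta\ge1/2$ it follows that $\|\Theta\|_q\le C_q|w|^{1/2}/\eta$. If also $\operatorname{Re}w\le\eta$, then $|Y+\sqrt w|\ge\operatorname{Im}\sqrt w\ge c|w|^{1/2}$. This proves (B.13).

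Now take $w=x+\mathrm i$ with $1\le x\le r_n-1$. One of $|Y\pm\sqrt w|$ is at least $|w|^{1/2}$, so

$$
\operatorname{Im}Y\le\operatorname{Im}\sqrt w+|\Theta|\,|w|^{-1/2}.
$$

By (B.15) and (B.12), $\|\operatorname{Im}Y\|_4\le Cx^{-1/2}+Cx^{-1/4}\|\operatorname{Im}Y\|_4^{1/2}$. Hence $\|\operatorname{Im}Y\|_4\le Cx^{-1/2}$. A pole in $[x,x+1]$ forces $\operatorname{Im}Y\ge1/2$, so this event has probability at most $Cx^{-2}$. Summing, a pole in $[K,r_n-1]$ has probability at most $C/K$.

Finally, $\mathcal P_1(Y)\prec1$ by Lemmas A.1 and A.5. We may therefore choose $r_n=(1+\sup\mathbb E|\mathcal P_1(Y)|)\log n$, with the supremum over good pairs. Markov's inequality completes the proof of (B.14). ∎

## C Revealing the multipliers

### C.1 The chain

Start from $\mathbf h^0=(\mu_1,\dots,\mu_1)$. Let $j_1,\dots,j_n$ be a uniform random ordering of the indices, independent of everything else. At step $k\le n$, add

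$$
\delta_k=h(\xi_{j_k}^2)-\mu_1
$$

to coordinate $j_k$. Then $Q(\mathbf h^0)$ is a multiple of $S$, and $Q(\mathbf h^n)=Q$.

Theorem A.2 requires a process that continues forever, so we add $n'=\lfloor c_1n\rfloor$ auxiliary steps, where $c_1=c_0^3/4$. Since $\mu_1\ge c_0$ and $h\le c_0^{-2}$, we have $\mathbb P(h(\xi^2)\ge c_1)\ge2c_1$. So, outside an exponentially unlikely event, at least $n'$ coordinates of $\mathbf h^n$ are at least $c_1$. Visit the first $n'$ of them in uniform random order, and add an independent symmetric $\delta_k=\pm c_1$ to each. On the exceptional event, keep $\mathbf h$ fixed.

Let $\mathcal F_k$ be generated by $X$ and the first $k$ steps. Outside the exceptional event, and given $\mathcal F_{k-1}$, the index $j_k$ is uniform on a set $J_k$ determined by the chain. The increment $\delta_k$ is centred, bounded and independent of $j_k$.

Define deterministic times by $t_0=-\tau_n$ and $t_k=t_{k-1}+\Delta_k$, where

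$$
\Delta_k=\varepsilon^2\operatorname{Var}h(\xi^2)\quad(k\le n),\qquad \Delta_k=\varepsilon^2c_1^2\quad(k>n).
$$

By (A.6), $t_n=0$. Also $t_{n+n'}\to\infty$. For $t\in[t_k,t_{k+1})$, set

$$
Y^n_t=Y(\,\cdot\,;\mathbf h^k,t_k),\qquad B^n_t=\varepsilon\sum_{i\le k}\delta_i.
$$

Both processes are kept constant before $t_0$ and after $t_{n+n'}$.

**Lemma C.1.** *For each $T$, with probability at least $1-\exp(-n^c)$, all pairs $(\mathbf h^k,t_k)$ with $|t_k|\le T$ are good.*

*Proof.* Each of $[h]$, $[h^2]$ and $[h^3]$ has increments $\mathrm O(1/n)$. By Azuma's inequality, their martingale parts stay below $n^{-2/5}$ with the stated probability.

The predictable increment of $[h]$ is zero. That of $[h^2]$ is $\Delta_k/(n\varepsilon^2)$, and initially $[h^2]-\mu_2=t_0/(n\varepsilon^2)$. This gives the first two conditions of Definition A.4.

The predictable increment of $[h^3]$ is $\mathrm O(\Delta_k/(n\varepsilon^2))$. These increments sum to $\mathrm O(n^{-1/3})$ over $[-T,T]$. At step $n$, Hoeffding's inequality gives $|[h^3]-\mu_3|\le n^{-2/5}$. This gives the third condition. ∎

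The chain is independent of $X$, so Section B applies conditionally on it. Also $|Y_t^n(w)|\le Cn$ on compact sets of $(t,w)$. Events of super-polynomially small probability can therefore be ignored in moment estimates.

### C.2 The effect of one step

**Lemma C.2.** *Let $\mathrm DY$ and $\mathrm DB$ be the increments at step $k$, and let $Y=Y^n_{t_{k-1}}$. Locally uniformly in $w,w_1,w_2\notin\mathbb R$, and for $|t_{k-1}|\le T$, we have $\mathrm DY(w)\prec\varepsilon$ and*

$$
\begin{aligned}
\mathbb E[\mathrm DY(w)\mid\mathcal F_{k-1}]&=\Delta_k\,\mathbf b(Y;w)+\mathrm{err}_k,\\
\mathbb E[\mathrm DY(w_1)\,\mathrm DY(w_2)\mid\mathcal F_{k-1}]&=\Delta_k\,\mathbf a(Y;w_1,w_2)+\mathrm{err}_k,\\
\mathbb E[\mathrm DY(w)\,\mathrm DB\mid\mathcal F_{k-1}]&=\mathrm{err}_k.
\end{aligned}
$$

*In each line, the sum of $\|\mathrm{err}_k\|_2$ over these $k$ is at most $n^{-c}$.*

*Proof.* Write $j,\delta,\Delta,t$ for $j_k,\delta_k,\Delta_k,t_{k-1}$. Put $\widetilde\zeta_j=\zeta_j/(1+\varepsilon h_j\zeta_j)$, evaluated before the step. By (B.3), the step multiplies $\det(Q(\mathbf h)-z)$ by $1+\varepsilon\delta\widetilde\zeta_j$, up to a factor independent of $z$. It moves the centre by $\omega/N$, where

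$$
\omega=\varepsilon\delta-\tfrac12t\Delta-\tfrac14\Delta^2.
$$

Up to a constant, $Y$ equals $-\partial_w\log\det(Q(\mathbf h)-z)$. So the new function is exactly

$$
(Y+\mathrm DY)(w)=\Big(Y-\frac{\varepsilon\delta\widetilde\zeta_j'}{1+\varepsilon\delta\widetilde\zeta_j}\Big)(w+\omega)-\frac\Delta2.
$$

By Lemma B.1 and Cauchy's formula, $Y$ and all the $\widetilde\zeta_i$ are bounded by $n^\iota$ near $w$, outside an event of super-polynomially small probability. Here $\iota>0$ is arbitrary. Taylor expansion gives

$$
\mathrm DY=\varepsilon\delta\,(Y'-\widetilde\zeta_j')
+\varepsilon^2\delta^2\Big(\tfrac12Y''-\widetilde\zeta_j''+\widetilde\zeta_j\widetilde\zeta_j'\Big)
-\frac\Delta2(tY'+1)+\mathrm O\big(n^{C\iota}\varepsilon(\varepsilon^2\delta^2+\Delta)\big). \tag{C.1}
$$

In particular $\mathrm DY\prec\varepsilon$.

Average over $\delta$, using $\mathbb E\delta=0$ and $\varepsilon^2\mathbb E\delta^2=\Delta$, and then over $j\in J=J_k$. Suppose first that $|J|\ge n^{1/4}$. By Lemma B.3, $\widetilde\zeta_j\approx Y+t/2+Z_j$. Differentiating (B.5) and (B.6), we see that $[Z]_J$ and its derivatives are $\approx0$, and that

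$$
[ZZ']_J\approx Y'',\qquad [Z'(w_1)Z'(w_2)]_J\approx\mathbf a(Y;w_1,w_2).
$$

The conditional mean of (C.1), divided by $\Delta$, is thus

$$
\approx\tfrac12Y''-Y''+\Big(Y+\frac t2\Big)Y'+Y''-\frac t2Y'-\frac12=\mathbf b(Y;w).
$$

In the conditional second moments only the first term of (C.1) matters, and $Y'-\widetilde\zeta_j'\approx-Z_j'$. Since $\mathrm DB=\varepsilon\delta$, the other two formulas follow.

The total length of the steps is at most $2T+\mathrm o(1)$, so these errors sum to $\mathrm O(n^{-c})$. At most $2n^{1/4}$ steps have $|J_k|<n^{1/4}$, and by (C.1) each contributes $\mathrm O_\prec(\varepsilon^2)$. ∎

### C.3 Passage to the limit

**Lemma C.3.** *Consider a family of random particle-generated functions $Y$. Suppose that, with a common constant $C$,*

- *$\|Y(w)-\sqrt w\|_8\le C/\operatorname{Im}w$ whenever $\operatorname{Im}w\ge\max(1/2,\operatorname{Re}w)$;*
- *the probability of a pole in $(K,\infty)$ is at most $C/K$, for all $K\ge1$.*

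*Then these functions are almost surely Airy-like, with a tight family of constants.*

*Proof.* Write $w=x+\mathrm i\eta$ and put

$$
\Xi=\iint_{\eta\ge\max(1/2,\,x)}\big(\eta|w|^{-1/4}|Y(w)-\sqrt w|\big)^8\,\frac{\mathrm dx\,\mathrm d\eta}{\eta^2}.
$$

Then $\mathbb E\Xi\le C\iint_{\eta\ge1/2}|w|^{-2}\eta^{-2}\,\mathrm dx\,\mathrm d\eta\le C$. The mean value inequality on the disc of radius $\eta/3$ about $w$ gives

$$
|Y(w)-\sqrt w|\le C\,\Xi^{1/8}|w|^{1/4}/\eta\qquad(x\le0,\ \eta\ge1). \tag{C.2}
$$

This is (A.2) in the left half-plane.

Let $K\ge1$ be an upper bound for the poles, which can be chosen tight. Let $\Omega=\{x\ge0,\ |w|\ge2K\}$. For $w\in\Omega$ and $w_0=\mathrm i|w|$, every pole $y$ satisfies $|y-w|\ge c|y-w_0|$. Hence (A.1) gives

$$
|Y(w)-Y(w_0)|\le C|w|\Big(b_1+\sum_y|y-w_0|^{-2}\Big)=C\operatorname{Im}Y(w_0).
$$

By this bound and (C.2), the function $w^{3/4}(Y(w)-\sqrt w)$ has polynomial growth on $\Omega$. It is bounded on $\partial\Omega$ by a constant $C(K,\Xi)$. The Phragmén–Lindelöf principle gives

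$$
|Y(w)-\sqrt w|\le C(K,\Xi)|w|^{-3/4}\qquad(w\in\Omega).
$$

Since $\operatorname{Im}w\le2|w|^{3/4}(\operatorname{Im}\sqrt w)^{1/2}$, this is (A.2) in the right half-plane. ∎

**Proposition C.4.** *Suppose that $\tau_n\to\tau\in[0,\infty]$, and let $I=[-\tau,\infty)\cap\mathbb R$. Let $\Upsilon_n$ be tight random elements of a Polish space. If $\tau<\infty$, assume that $\Upsilon_n$ is a function of $X$. If $\tau=\infty$, it may also depend on the chain up to time $-\sqrt{\tau_n}$.*

*Then every subsequence has a further subsequence along which $(\Upsilon_n,Y^n)\Rightarrow(\Upsilon,Y)$, locally uniformly in time, and the following hold.*

- *(a) The process $Y$ is a solution on $I$, in a filtration that contains $\Upsilon$ at all times.*
- *(b) Each $Y_t$, $t\in I$, is almost surely Airy-like, and the constants form a tight family. Jointly with the above convergence, $\mathcal P(Y_0^n)\Rightarrow\mathcal P(Y_0)$. If $\tau<\infty$, also $\mathcal P(Y^n_{t_0})\Rightarrow\mathcal P(Y_{-\tau})$.*
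- *(c) If $\tau<\infty$, then jointly $B^n\Rightarrow B$. Here $B$ is a Brownian motion on $I$ in the same filtration, with $B_{-\tau}=0$ and $\langle B,M(w)\rangle=0$.*

*Proof.* Fix $T$ and work on $[-T,T]$. By (B.12) and Cauchy's formula, $Y_t^n(w)$, $\mathbf b(Y^n_t;w)$ and $\mathbf a(Y^n_t;w_1,w_2)$ are bounded in every $L^q$. The bounds are uniform in $t$ and large $n$, and locally uniform in the spectral parameters.

By Lemma C.2, after time $t_0$ the increments of $Y^n(w)$ are those of $\int\mathbf b(Y^n_s;w)\,\mathrm ds$ plus those of a martingale $M^n(w)$. The predictable brackets of $M^n$ are $\int\mathbf a(Y^n_s;w_1,w_2)\,\mathrm ds$. Both statements hold up to errors whose supremum in time tends to zero in $L^2$.

These integrals are tight with continuous limits, because their integrands are bounded in $L^2$. Hence $M^n(w)$ is tight [13, Theorem VI.4.13]. Its largest jump tends to zero in probability. So $Y^n(w)$ is tight and its limits are continuous.

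Doob's inequality bounds $\mathbb E\sup_{|t|\le T}|Y_t^n(w)|^2$, locally uniformly in $w$. By the mean value inequality, the supremum may also be taken over a compact set of $w$. This gives equicontinuity in $w$, and therefore tightness of the $\mathcal O$-valued process. If $\tau<\infty$, then $B^n$ is tight too. Indeed, outside the exceptional event its increments are independent and centred, of size $\mathrm O(\varepsilon)$ and variance $\Delta_k$.

Take a jointly convergent subsequence. The limit $Y_t$ is particle-generated for all $t$, since that class is closed. Let $s<t$ be interior points of $I$. For large $n$, the element $\Upsilon_n$ is known at time $s$. Sum the three identities of Lemma C.2 over $(s,t]$, and test them against a bounded continuous function of $\Upsilon_n$ and of the paths up to time $s$. The moment bounds give uniform integrability, so we may pass to the limit. We obtain (A.3) and $\langle B,M(w)\rangle=0$, in the filtration generated by $\Upsilon$, $Y$ and (when $\tau<\infty$) $B$. In the same way, $B$ is a continuous martingale with bracket $t+\tau$, and hence a Brownian motion. This proves (a) and (c).

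The bounds (B.13) and (B.14) pass to $Y_t$, with constants independent of $t$. Lemma C.3 then gives the first part of (b). At the times in question, the pole measures converge vaguely and the limit has infinitely many poles. By (B.14), no pole escapes to $+\infty$. So the $i$-th largest pole converges for every $i$. ∎

## D Proof of the results of Section 3

### D.1 Solutions on a half-line

Apply Proposition C.4 with $p=n$, $\Sigma=I$ and $\xi^2=1\pm n^{-1/12}$. By Remark 2.4 this model satisfies our assumptions, and $\tau_n\to\infty$. We obtain a solution $Y^*$ on $\mathbb R$ that is Airy-like at each time, with tight constants. By Theorem A.2, its poles have the law of $\mathcal A$.

**Lemma D.1.** *Let $Y$ be a solution on $[s,\infty)$. Suppose that $Y_s$ is almost surely Airy-like, and that the law of $\mathcal P(Y_s)$ has a bounded density with respect to $\nu$. Then, for $t\ge0$ and bounded measurable $f$,*

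$$
\mathbb Ef(\mathcal P(Y_{s+t}))=\mathbb E\,P_tf(\mathcal P(Y_s)).
$$

*Proof.* Write the density as $\psi/c$, with $0\le\psi\le1$ and $c=\nu(\psi)$. On paths indexed by $[s,\infty)$, consider the probability measure

$$
c\cdot\operatorname{Law}(Y)+\big(1-\psi(\mathcal P(Y_s^*))\big)\cdot\operatorname{Law}(Y^*).
$$

The martingale conditions are linear in the law, and they are preserved by weights that depend only on the initial value. So this measure is the law of a solution. Its initial poles have law $\nu$. An Airy-like function is determined by its poles, so its initial value has the law of $Y_s^*$.

Attach a past to this solution as follows. Given the value at time $s$, sample the path on $(-\infty,s]$ from the corresponding conditional law of $Y^*$, independently of the future. The martingale conditions hold before $s$, because the past has the law of $Y^*$. They hold after $s$ by conditional independence. So Theorem A.2 applies, and the poles at time $s+t$ have law $\nu$. That is,

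$$
c\,\mathbb Ef(\mathcal P(Y_{s+t}))+\nu\big((1-\psi)P_tf\big)=\nu(f)=\nu(P_tf).
$$

Rearranging proves the lemma. ∎

**Lemma D.2.** *Let $f$ be bounded, $\nu$-almost everywhere continuous and not $\nu$-almost surely constant. Then $P_tf$ is not $\nu$-almost surely constant, for any $t\ge0$.*

*Proof.* Apply Lemma D.1 to $Y^*$, tilted by a bounded positive function of its past. This shows that $\mathcal A$ is Markov. By stationarity and time reversal, it follows that

$$
\nu\big((P_{t/2}f)^2\big)=\mathbb Ef(\mathcal A(-t/2))f(\mathcal A(t/2))=\nu(fP_tf).
$$

We may assume that $\nu(f)=0$. If $P_tf=0$, the identity gives $P_{t/2^k}f=0$ for all $k$. By continuity of paths, $\nu(f^2)=\lim_k\nu(fP_{t/2^k}f)=0$. This is a contradiction. ∎

### D.2 Proof of Theorem 3.1

We first identify the two ends of the bootstrap. At time $0$ the matrix is $Q$ and the centre is $L_++B_0^n/N$. By Lemmas A.5 and C.1,

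$$
N(\widehat L_+-L_+)=B_0^n+\mathrm o_{\mathbb P}(1),\qquad \mathcal E_{n,i}=\mathcal P_i(Y_0^n)+\mathrm o_{\mathbb P}(1). \tag{D.1}
$$

Suppose that $\tau_n$ is bounded. Then $(\mathbf h^0,t_0)$ is good for a suitable $T$. We have $Q(\mathbf h^0)=d_0S$, with $d_0=\mu_1/(1-m_*\mu_1)\asymp1$. By scaling, the measure $\delta_{d_0}$ has edge $d_0E_+$ and scaling constant $\gamma_0/d_0$. Lemma A.5 now shows that $\delta_1$ is regular, that $\gamma d_0/\gamma_0\to1$, and that the centre is $d_0E_++\mathrm o(n^{-2/3})$. With Lemma A.1(ii), this gives

$$
\widehat{\mathcal E}_n\Rightarrow\nu,\qquad \widehat{\mathcal E}_{n,i}=\mathcal P_i(Y^n_{t_0})+\mathrm o_{\mathbb P}(1). \tag{D.2}
$$

In each part of the theorem, it is enough to argue along the subsequences given by Proposition C.4.

**Part (1).** The variable $B_0^n$ is centred and has variance $\tau_n\to0$. By Proposition C.4(b) with $\tau=0$, the sequences $\mathcal P(Y^n_{t_0})$ and $\mathcal P(Y_0^n)$ converge jointly to the same limit. The claim follows from (D.1) and (D.2).

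In the remaining cases, $n\operatorname{Var}h(\xi^2)\to\infty$ and $h$ is bounded. Lindeberg's theorem and (D.1) give

$$
\mathcal G_n=\tau_n^{-1/2}B_0^n+\mathrm o_{\mathbb P}(1)\Rightarrow\mathcal N.
$$

By Proposition C.4 with constant $\Upsilon_n$, the sequence $\mathcal E_n$ is tight. So the mean measures $\mathbb E\mathcal K_n$ are tight, and hence so are the random measures $\mathcal K_n$. Below, $f$ is bounded and continuous, while $\chi$ and $\phi$ are continuous with values in $[1,2]$.

**Part (2).** Take $\Upsilon_n=(\widehat{\mathcal E}_n,\mathcal K_n)$, with limit $\Upsilon=(\widehat{\mathcal E},\mathcal K)$. By (D.2), $\widehat{\mathcal E}=\mathcal P(Y_{-\tau})$, and it has law $\nu$. Put

$$
V=\chi(\Upsilon)\,\phi(B_0/\sqrt\tau).
$$

The conditional expectations of $V$ form a bounded martingale, whose increments are stochastic integrals against $B$. By Proposition C.4(c), this martingale is orthogonal to $M(w)$. It is therefore also orthogonal to $M(w_1)M(w_2)-\langle M(w_1),M(w_2)\rangle$. Hence $Y$ remains a solution under the probability measure with density $V/\mathbb EV$.

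Under that measure, the law of the initial poles has a bounded density with respect to $\nu$. So Lemma D.1 applies, and

$$
\begin{aligned}
\mathbb E\big[\chi(\Upsilon)\,\mathcal K(f\otimes\phi)\big]
&=\lim_n\mathbb E\big[\chi(\Upsilon_n)f(\mathcal E_n)\phi(\mathcal G_n)\big]
=\mathbb E\big[Vf(\mathcal P(Y_0))\big]\\
&=\mathbb E\big[V\,P_\tau f(\widehat{\mathcal E})\big]
=\mathcal N(\phi)\,\mathbb E\big[\chi(\Upsilon)P_\tau f(\widehat{\mathcal E})\big].
\end{aligned}
$$

The first equality uses the definition of $\mathcal K_n$. The last uses the independence of $B$ and $\Upsilon$. Since $\chi$ is arbitrary, $\mathcal K(f\otimes\phi)=P_\tau f(\widehat{\mathcal E})\,\mathcal N(\phi)$ almost surely. A countable determining family of pairs $(f,\phi)$ gives $\mathcal K=P_\tau(\widehat{\mathcal E},\cdot)\otimes\mathcal N$.

**Part (3).** Put $\widetilde{\mathcal G}_n=\tau_n^{-1/2}B^n_{-\sqrt{\tau_n}}$. It is independent of $X$. It differs from $\tau_n^{-1/2}B_0^n$ by a centred variable of variance $\mathrm O(\tau_n^{-1/2})$.

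Take $\Upsilon_n=(\mathcal K_n,\widetilde{\mathcal G}_n)$. In the limit $(\mathcal K,\mathcal G)$, the variable $\mathcal G$ is standard Gaussian and independent of $\mathcal K$. The weight $V=\chi(\mathcal K)\phi(\mathcal G)$ is bounded and known at every time. So, under the tilted measure, $Y$ is still a solution on $\mathbb R$ with tight Airy-like constants. Theorem A.2 gives

$$
\mathbb E\big[\chi(\mathcal K)\,\mathcal K(f\otimes\phi)\big]=\mathbb E\big[Vf(\mathcal P(Y_0))\big]=\nu(f)\,\mathcal N(\phi)\,\mathbb E\chi(\mathcal K).
$$

Therefore $\mathcal K=\nu\otimes\mathcal N$ almost surely. ∎

### D.3 Proof of Corollary 3.3

Condition (a) says that $\tau_n\to\infty$. Under $\nu$, the top three points have a joint density, so the ratio in (d) is almost everywhere continuous and is not constant. Thus (a) implies (b), (c) and (d), by Theorem 3.1(3) and (3.1).

If (a) fails, pass to a subsequence with $\tau_n\to\tau<\infty$. For $\tau=0$, the statistic in (b) is not tight. For $\tau>0$, its unconditional limit is $\tau^{-1/2}\mathcal A_1(0)+\mathcal G$, with independent summands and $\mathcal G\sim\mathcal N$. This is not standard Gaussian. So (b) fails.

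Let $f$ be the arctangent of the statistic in (c) or (d), viewed as a function of $\mathcal E_n$. By parts (1) and (2) of Theorem 3.1,

$$
\mathbb E[f(\mathcal E_n)\mid X]\Rightarrow P_\tau f(\mathcal A(0)).
$$

By Lemma D.2 this limit is not constant. So (c) and (d) fail.

Finally, if $\tau_n\to0$, then Theorem 3.1(1) provides $c_n(X)$. Otherwise, pass to a subsequence with $\tau_n\to\tau\in(0,\infty]$. By parts (2) and (3), the conditional law of $\sqrt{n/\mathsf v}\,(\lambda_1-L_+)$ converges to a law that is almost surely a convolution with $\mathcal N$. Such a law has no atoms. Since $\sqrt{n/\mathsf v}=\mathrm O(n^{2/3})$ along this subsequence, no such $c_n(X)$ exists. ∎
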